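# The Length of Reachability Chains in Sampled-Data Stabilization with an Uncertain Sampling Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karafyllis and Kravaris construct global sampled-data stabilizers from chains of sets, each of which is steered into its predecessors by a constant control. We study how long such chains must be. For $n\ge2$ integrators, a finite set of nonzero control values of both signs, and a sufficiently large bounded target, the shortest chain covering the ball of radius $R$ has $\ln\ln R/\ln\lambda_n+O(1)$ sets. Here $\lambda_n$ is an explicit algebraic number, with $\lambda_2=2$ and $\lambda_3=(1+\sqrt{17})/4$. The same expression is the optimal worst-case number of switchings over all deterministic causal controllers with these values, however small the uncertainty in the sampling period. For $n\ge3$, admitting the value zero does not change the order of growth. We deduce that the finite-chain theorem of Karafyllis and Kravaris applies to a stabilizable single-input linear system if and only if its nonzero eigenvalues have negative real part and zero is at most a double eigenvalue.

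## 1. Introduction

Consider the single-input system

$$\dot x=Ax+bu,\qquad x\in\mathbb R^n,\ u\in U\subseteq\mathbb R, \tag{1.1}$$

and in particular the $n$-fold integrator

$$\dot x_1=x_2,\quad\dots,\quad\dot x_{n-1}=x_n,\quad\dot x_n=u. \tag{1.2}$$

The input is held constant between sampling instants $\xi_i$:

$$u(t)=k(x(\xi_i)),\qquad t\in[\xi_i,\xi_{i+1}),\qquad 0<\xi_{i+1}-\xi_i\le h. \tag{1.3}$$

Future sampling instants are unknown to the controller.

The design of Karafyllis and Kravaris [1] starts from a bounded set on which a local stabilizer works. It covers the rest of the state space by an ordered family of sets. From each set, one constant control must bring the state into the earlier sets and keep it there long enough for a sample to be taken. A finite family yields a bounded global stabilizer [1, Theorem 3.1], and an infinite one a locally bounded stabilizer [1, Theorem 3.2]. We ask how many sets are needed.

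The closest earlier results are the following.

* Karafyllis and Krstic [2] construct bounded stabilizers of the form (1.3) for a class of feedforward systems containing (1.2), using a continuum of control values. They remark that feedforward systems rarely belong to the classes treated before, among them that of [1, Theorem 3.1].
* Ordered families of sets with constant controls also underlie the patchy feedbacks of Ancona and Bressan [3].
* With exact timing, a relay steers any state of (1.2) to the origin with at most $n-1$ switchings [4]. The growing switching counts that Dalin, Ovseevich and Margaliot [5,6] find for time-optimal controls come from nonreal eigenvalues, which (1.2) does not have.
* Levant [7] gives the accuracy that discontinuous controllers for (1.2) attain under sampling. Bourdin and Trélat [8] study reachability on a sampling partition that is known in advance.

We are not aware of an earlier lower bound on the length of the chains of [1], or on the number of switchings forced by an uncertain schedule. This paper gives:

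* the minimal length for (1.2) up to an additive constant, for finitely many nonzero control values of both signs and a large enough target, together with its order of growth when $n\ge3$ and zero is also allowed (Theorem 3.1);
* the same bounds for the switchings of arbitrary deterministic causal controllers (Corollary 3.2);
* the exact scope of [1, Theorem 3.1] among stabilizable systems (1.1) (Theorem 3.3).

The lower bounds compare the volume created by timing errors with the volume that later switchings can absorb. Comparisons of this kind are familiar from data-rate theorems [9]. Estimating a volume through composed flows, a Vandermonde Jacobian and Bézout's theorem is a device known from harmonic analysis [10].

**Notations.**

* $B_R$ is the closed ball of radius $R$ about the origin, and $e_1=(1,0,\dots,0)'$.
* $\mathcal N$ is the class of continuous non-decreasing functions on $[0,\infty)$ that vanish at $0$.
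* $\phi_v(t,x)$ is the solution with $u\equiv v$ and initial state $x$.
* For (1.2), $\gamma(\tau)=e^{A\tau}b=(\tau^{n-1}/(n-1)!,\dots,\tau,1)'$ and $G_s=\mathrm{diag}(s^n,\dots,s)$. Thus
$$\phi_v(st,G_sx)=G_s\phi_v(t,x). \tag{1.4}$$
* $\Delta(s_1,\dots,s_n)=\prod_{i<l}(s_l-s_i)$.
* $c$ and $C$ denote positive constants that may change from line to line. We write $f\asymp g$ for $cg\le f\le Cg$.

## 2. Main Assumptions and Notions

We recall [1, Definition 2.4] for systems without disturbances.

**Definition 2.1:** *Let $r>0$. A set $\Gamma$ is **$r$-robustly reachable** from $\Omega$ with the constant control $v$ if there are $c_0\ge0$ and $\alpha,\beta\in\mathcal N$ such that every $x\in\Omega$ has a time $T\in[0,c_0+\beta(|x|)]$ with*

*(i) $|\phi_v(t,x)|\le\alpha(|x|)$ for $t\in[0,T+r]$;*

*(ii) $\phi_v(t,x)\in\Gamma$ for $t\in[T,T+r]$;*

*(iii) $\phi_v(t,x)\in\Omega$ for $t\in[0,T]$.*

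*A **chain** with base $\Theta$ and values in $V$ is a finite or infinite sequence $\Omega_1=\Theta,\Omega_2,\dots$ such that, for each $j\ge2$, the set $\Omega_1\cup\dots\cup\Omega_{j-1}$ is $r$-robustly reachable from $\Omega_j$ with some $v_j\in V$.*

The base $\Theta$ is always bounded and open. The hypotheses of [1] can be summarized as follows.

**(P1)** $\Theta$ contains the origin. Some $U$-valued feedback makes $\Theta$ invariant and gives a $KL$ estimate on it, uniformly over all sufficiently fine schedules. The closed-loop vector field has a $K_\infty$ bound.

**(P2)** A finite chain with base $\Theta$ and values in $U$ covers $\mathbb R^n$.

**(P3)** There is an infinite such chain, and every compact set is covered by finitely many of its sets.

Theorem 3.1 of [1] assumes (P1) and (P2). Theorem 3.2 of [1] assumes (P1) and (P3). Outside $\Theta$, the resulting feedback applies $v_j$, where $j$ is the least index with $x\in\Omega_j$.

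**Definition 2.2:** *Given $\Theta$, $V$ and $r$, let $N(R)$ be the least length of a chain that covers $B_R$, with $N(R)=\infty$ if no finite chain does. Put $S_0=\Theta$ and*

$$S_{j+1}=S_j\cup\{x:\ \phi_v([T,T+r],x)\subseteq S_j\text{ for some }v\in V,\ T\ge0\}. \tag{2.1}$$

*The **rank** of $x$ is $\kappa(x)=\inf\{j:x\in S_j\}$.*

By induction, the sets $S_j$ are open and every chain has $\Omega_{j+1}\subseteq S_j$. Hence

$$N(R)\ge\kappa(Re_1)+1. \tag{2.2}$$

To build chains we use a simpler relation. Write $X\xrightarrow{v}Y$ if every $x\in X$ has a time $T(x)\ge0$, bounded on bounded subsets of $X$, with $\phi_v([T(x),T(x)+r],x)\subseteq Y$.

**Lemma 2.3:** *Let $X_1\subseteq\Theta$ and $X_j\xrightarrow{v_j}X_{j-1}$ for $j\ge2$, in a finite or infinite sequence. Assume that each $X_j$, $j\ge2$, is either bounded or contains the arcs $\phi_{v_j}([0,T(x)],x)$, $x\in X_j$. Assume also that $\phi_{v_j}([0,r],B_\varepsilon)\subseteq\Theta$ for all $j$ and some $\varepsilon>0$. Then there is a chain with the same length and controls such that $X_j\subseteq\Theta\cup\Omega_j$.*

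**Proof:** If $X_j$ is bounded, replace it by the union of its arcs, and assign to each point the remaining time along one arc through it. Now (ii) and (iii) hold.

Let $\Omega_j=X_j\cap\{|x|\ge\varepsilon\}$ for $j\ge2$. The removed points lie in $\Theta$. If the arc from $x\in\Omega_j$ meets $B_\varepsilon$, replace $T(x)$ by the first time it does so. This preserves (ii) and (iii).

The times and the solutions on $[0,T+r]$ are bounded on bounded subsets of $\Omega_j$, and $\Omega_j$ avoids a neighborhood of $0$. They therefore have majorants in $\mathcal N$. ◁

**Example 2.4:** Consider $\dot y_1=y_2$, $\dot y_2=u$, $\dot z=A_sz+b_su$, with $A_s$ Hurwitz. Let $\mathcal E$ be an open ellipsoid in $z$-space that is positively invariant for $|u|\le1$ and contains the equilibrium for $u=-1$. Put

$$\begin{aligned}
X_4&=\mathbb R^n,& X_3&=\{2y_1\le y_2^2,\ y_2\le r\}\times\mathcal E,\\
X_2&=\{y_1\le2r^2,\ r\le y_2\le2r\}\times\mathcal E,& X_1&=[2r^2,4r^2]\times[r,2r]\times\mathcal E.
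\end{aligned}$$

Then $X_4\xrightarrow{-1}X_3\xrightarrow{1}X_2\xrightarrow{0}X_1$. The first relation holds because $y_1,y_2\to-\infty$ and $z$ enters $\mathcal E$, uniformly on bounded sets. For the second, $2y_1-y_2^2$ is conserved and $T=r-y_2$. For the third, $T=(2r^2-y_1)/y_2$. Each of $X_2,X_3,X_4$ contains its arcs.

With only one integrator, take $X_3=(-\infty,r]\times\mathcal E$ and $X_2=X_1=[r,2r]\times\mathcal E$. With none, take $X_3=X_2=X_1=\mathcal E$. ◁

## 3. Main Results

Define $\lambda_n>1$ for $n\ge2$, and $\mu_n>1$ for $n\ge3$, by

$$\sum_{i=1}^{n-1}\lambda_n^{-i}+\lambda_n^{1-n}=n-1,\qquad \sum_{i=2}^{n-1}\mu_n^{-i}+\mu_n^{1-n}=n-2. \tag{3.1}$$

Each equation has exactly one root in $(1,\infty)$, by monotonicity.

**Theorem 3.1:** *Consider (1.2) with $n\ge2$, a finite set $V\subset\mathbb R$, a bounded open set $\Theta$, and $r>0$. There is $C=C(n,V,\Theta,r)$ such that the following hold for all $R\ge3$.*

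**(a)** *If $0\notin V$, then*
$$N(R)\ge\kappa(Re_1)\ge\frac{\ln\ln R}{\ln\lambda_n}-C.$$

**(b)** *If $n\ge3$, the same inequalities hold with $\mu_n$ in place of $\lambda_n$, whether or not $0\in V$.*

**(c)** *Suppose that $V$ contains values of both signs. There is $R_0=R_0(n,V)$ such that, if $\Theta$ contains the ball of radius $R_0\max(r,r^n)$, then*
$$N(R)\le\frac{\ln\ln R}{\ln\lambda_n}+C.$$
*The initial segments of a single infinite chain, with two control values, attain this bound for all $R$.*

The condition on $\Theta$ in (c) holds for any neighborhood of the origin once $r$ is small.

The lower bounds are not peculiar to the design of [1]. A *causal controller* is any deterministic rule that chooses a value in $V$ at each sampling instant, from the past states and sampling instants including the present ones.

**Corollary 3.2:** *Consider (1.2) with $n\ge2$, $V$ finite and $\Theta$ bounded and open. Let the sampling periods be arbitrary in $[h_1,h_2]$, where $0<h_1<h_2$.*

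*If $0\notin V$, then for every causal controller and every $R\ge3$ there is a schedule under which the solution from $Re_1$ does not meet $\Theta$ before the input has switched $\ln\ln R/\ln\lambda_n-C$ times. The constant is independent of $R$ and of the controller. For $n\ge3$ and any finite $V$, this holds with $\mu_n$ in place of $\lambda_n$.*

*Under the hypotheses of Theorem 3.1(c) with $r=h_2$, one static feedback brings $B_R$ to $\Theta$ with at most $\ln\ln R/\ln\lambda_n+C$ switchings, for all $R\ge3$ and all schedules.*

**Theorem 3.3:** *Let $(A,b)$ be stabilizable, and let $U$ contain a neighborhood of $0$. Hypotheses (P1) and (P2) can be satisfied for (1.1), for some $r>0$, if and only if*

$$\det(sI-A)=s^{n_0}\chi(s)\quad\text{with }\chi\text{ Hurwitz and }n_0\le2.$$

*In that case four sets suffice, for every $r>0$.*

**Remark 3.4:** Some values are $\lambda_2=2$, $\lambda_3=(1+\sqrt{17})/4\approx1.281$, $\lambda_4\approx1.139$, $\mu_3=\sqrt2$ and $\mu_4\approx1.165$. Expanding (3.1) gives $\ln\lambda_n\sim\ln\mu_n\sim2/n^2$. Thus the coefficients in (b) and (c) are both asymptotic to $n^2/2$. We do not determine the exact coefficient for a fixed $n\ge3$ when $0\in V$.

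The proofs use three lemmas, which are proved in the Appendix.

Consider a trajectory of (1.2) made of $\nu$ constant-control arcs. **Number the arcs backwards**, so that arc $1$ is the last. Arc $l$ has control $v_l$, duration $g_l$ and end state $x^l$, and $x^{\nu+1}$ is the initial state. Put $\tau_l=g_1+\dots+g_l$ and $\tau_0=0$. The derivative of the final state with respect to $g_l$ is

$$F_l=e^{A\tau_{l-1}}(Ax^l+bv_l)=e^{A\tau_l}(Ax^{l+1}+bv_l).$$

Consequently

$$F_1=Ax^1+bv_1,\qquad F_{l+1}-F_l=(v_{l+1}-v_l)\gamma(\tau_l). \tag{3.2}$$

The first lemma bounds the minors of these vectors from above.

**Lemma 3.5:** *Let $V$ be finite, $r=4$, and $1\le\kappa(x_0)<\infty$. There is a trajectory from $x_0$ to $\Theta$ with $\nu\le\kappa(x_0)$ non-stationary arcs, with $v_l\in V$, $v_{l+1}\ne v_l$ and $g_l\ge3$, that has the following property. Put $d=\kappa(x_0)-\nu$. If $I\subseteq\{1,\dots,\nu\}$, $1\le|I|\le n$ and $k=\max I$, then every $|I|\times|I|$ minor $\mathcal M$ of $(F_l)_{l\in I}$ satisfies*

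$$|\mathcal M|\le C^{k+d}\prod_{l<k,\ l\notin I}g_l\ln^2g_l,\qquad C=C(n,V,\Theta). \tag{3.3}$$

The second lemma bounds a determinant from below. It makes no assumption on the relative sizes of the durations.

**Lemma 3.6:** *Let $V$ be finite with $0\notin V$, and let $k\ge n\ge2$ and $m=k-n+1$. Given $\tau_0<\dots<\tau_k$ and real numbers $v_0=0,v_1,\dots,v_k$, put*

$$g_l=\tau_l-\tau_{l-1},\qquad F_l=\sum_{i<l}(v_{i+1}-v_i)\gamma(\tau_i).$$

*Suppose that $v_m,\dots,v_k$ lie in $V$ and that consecutive ones differ. Then some $n$-element set $I\subseteq\{1,\dots,k\}$ satisfies*

$$|\det(g_lF_l)_{l\in I}|\ge\frac{c(n,V)}k\,g_m\cdots g_k\,\Delta(\tau_{m-1},\dots,\tau_{k-1}). \tag{3.4}$$

The third lemma supplies the sets for the upper bound.

**Lemma 3.7:** *Let $n\ge2$, $r=1$ and $v^-<0<v^+$. Put $u_k=v^+$ for even $k$ and $u_k=v^-$ for odd $k$. There are integers $k_0,M$, a number $\varepsilon>0$, and bounded sets $Y_k$, $k\ge k_0$, with these properties.*

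**(a)** *$Y_k\xrightarrow{u_k}Y_{k-1}$ for $k>k_0$.*

**(b)** *For each $k\ge k_0$ there are $M_k\le M$ and bounded sets $Z_{k,0},\dots,Z_{k,M_k}$ with*

$$Z_{k,0}\subseteq Y_k,\qquad Z_{k,i}\xrightarrow{u_{k+i}}Z_{k,i-1}\quad(1\le i\le M_k),\qquad Z_{k,M_k}\supseteq B_{\varepsilon\exp(\lambda_n^k)}.$$

**Proof of Theorem 3.1(a), (b):** By (1.4) we may take $r=4$. By (2.2) it suffices to bound $\kappa=\kappa(Re_1)$, and we may assume that $R$ is large and $1\le\kappa<\infty$. Take the trajectory of Lemma 3.5 from $Re_1$, and put

$$L_j=\sum_{l=1}^j\ln g_l,\qquad E_j=C(j+d)+2\sum_{l=1}^j\ln\ln g_l,$$

with $C$ large. Note that $\ln g_l>1$. Since $\tau_l-\tau_i\ge g_l$ for $i<l$,

$$\ln\Delta(\tau_{j-n+1},\dots,\tau_j)\ge\sum_{i=1}^{n-1}(L_j-L_{j-i}). \tag{3.5}$$

*Step 1: the recurrence in case (a).* The vector $F_1$ is bounded because $x^1\in\Theta$. Hence $F_1=\sum_{i=1-n}^0J_i\gamma(i)$ with bounded coefficients, and the last coordinate gives $\sum J_i=v_1$.

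Introduce auxiliary nodes $\tau_i=i$ for $1-n\le i<0$. For $2-n\le l\le0$, put

$$g_l=1,\qquad v_l=\sum_{i<l}J_i,\qquad F_l=\sum_{i<l}J_i\gamma(i).$$

By (3.2), Lemma 3.6 applies, after a shift of indices, for each $k$ with $n\le k\le\nu$.

The resulting determinant has at most $n-1$ auxiliary columns, and they are bounded. Laplace expansion along these columns, followed by (3.3), bounds the determinant by

$$C^{k+d}\prod_{l=1}^kg_l\prod_{l=1}^{k-1}\ln^2g_l.$$

Compare this with (3.4), cancel $g_{k-n+1}\cdots g_k$, and put $j=k-1$. By (3.5),

$$(n-1)L_j\le\sum_{i=1}^{n-1}L_{j-i}+L_{j-n+1}+E_j,\qquad n-1\le j<\nu. \tag{3.6}$$

*Step 2: the recurrence in case (b).* Let $n\le j<\nu$. By (3.2), the $n$ consecutive differences of $F_{j-n+1},\dots,F_{j+1}$ have a determinant of modulus at least $c\,\Delta(\tau_{j-n+1},\dots,\tau_j)$. That determinant is a signed sum of the $n+1$ maximal minors of these vectors. Thus (3.3) gives

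$$\Delta(\tau_{j-n+1},\dots,\tau_j)\le e^{L_{j-n}+E_j}\max_{j-n+1\le i\le j}g_i\le e^{L_{j-n+1}+E_j}(\tau_j-\tau_{j-n+1}).$$

Cancel the factor $\tau_j-\tau_{j-n+1}$ and estimate the remaining factors as in (3.5). This yields

$$(n-2)L_j\le\sum_{i=2}^{n-1}L_{j-i}+L_{j-n+1}+E_j,\qquad n\le j<\nu. \tag{3.7}$$

*Step 3: the error terms.* In both cases,

$$L_j\le2L_{j-1}+E_j,\qquad1\le j<\nu. \tag{3.8}$$

For $n=2$ this is (3.6). For $n\ge3$ it follows from (3.2) and (3.3) with $|I|=1$, which give

$$cg_j^2\le|F_{j+1}-F_j|\le C^{j+d}\prod_{l=1}^jg_l\ln^2g_l.$$

Since $2\ln s\le s/2+C$, we have $E_j\le L_j/2+C(j+d)$. Then (3.8) gives $L_j\le4L_{j-1}+C(j+d)$. It follows that

$$L_j\le C(1+d)5^j,\qquad E_j\le C(j+d)+2j\ln L_j\le C(1+d)j^2. \tag{3.9}$$

*Step 4: conclusion.* Let $\lambda=\lambda_n$ in case (a) and $\lambda=\mu_n$ in case (b). Put $K_j=\max_{0\le i\le j}\lambda^{-i}L_i$. By (3.1) and (3.6) or (3.7),

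$$K_j\le K_{j-1}+C(1+d)j^2\lambda^{-j},\qquad n\le j<\nu.$$

The increments are summable, and (3.9) handles $j<n$. Since $\kappa=\nu+d$,

$$L_{\nu-1}\le C(1+d)\lambda^\nu\le C\lambda^\kappa.$$

It remains to bound the duration of the initial arc. That arc is non-stationary and starts at $Re_1$, so $v_\nu\ne0$. The sum $\sum_{l=1}^\nu v_lg_l$ is the last coordinate of $x^1$ and is therefore bounded. Hence

$$\tau_\nu\le C(1+\tau_{\nu-1})\le Ce^{L_{\nu-1}}.$$

Integrating (1.2) backwards from $x^1$ gives $R\le C\tau_\nu^n$. Thus $\ln R\le C\lambda^\kappa$, as required. ◁

**Proof of Theorem 3.1(c):** By (1.4) we may take $r=1$. Apply Lemma 3.7 with $v^\pm\in V$. For $j\ge k_0$, let $X_j$ be the union of $Y_j$ and the finitely many sets $Z_{k,i}$ with $k+i=j$. These sets are bounded, and $X_j\xrightarrow{u_j}X_{j-1}$ for $j>k_0$.

Choose $R_0$ so that $B_{R_0}$ contains $X_{k_0}$ and $\phi_{v^\pm}([0,1],B_1)$. After renumbering, Lemma 2.3 gives an infinite chain whose first $k-k_0+M+1$ sets cover $B_{\varepsilon\exp(\lambda_n^k)}$, for every $k\ge k_0$. ◁

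**Proof of Corollary 3.2:** Put $r=h_2-h_1$. Define the sets (2.1) from a bounded open base that contains $\phi_v([-h_2,0],\Theta)$ for all $v\in V$. If a sampled state is outside $S_0$, the solution avoids $\Theta$ throughout the following period.

Suppose that the controller starts to apply $v$ at a state $x\notin S_{j+1}$. Then every interval $[T,T+r]$ with $T\ge0$ contains a time $t$ with $\phi_v(t,x)\notin S_j$. As long as $v$ is kept, successive periods can therefore be chosen in $[h_1,h_2]$ so that every sampled state is outside $S_j$. This includes the state at which the next switching occurs.

By induction, if $Re_1\notin S_j$, the solution can be kept out of $\Theta$ until the $j$-th switching. The lower bounds now follow from Theorem 3.1(a), (b).

For the upper bound, use the feedback of [1] built on the chain of Theorem 3.1(c). By (ii) and (iii), the least index $j$ with $x(\xi_i)\in\Omega_j$ never increases while $j>1$, and it decreases after finite time. The input changes only when this index does. ◁

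**Proof of Theorem 3.3:** *Necessity.* A finite chain uses a finite set $V$ of values. Thus (P2) implies $S_j=\mathbb R^n$ for some $j$.

Suppose that $A$ has an eigenvalue $\zeta\ne0$ with $\operatorname{Re}\zeta\ge0$. A left eigenvector gives a nonzero complex linear function $z$ of the state with $\dot z=\zeta z+\beta u$. Under a constant control $v$, the quantity $|z+\beta v/\zeta|$ does not decrease. One arc therefore lowers $|z|$ by at most $2\max_{v\in V}|\beta v/\zeta|$. Hence $z$ is bounded on each $S_j$, which is a contradiction.

So the characteristic polynomial is $s^{n_0}\chi(s)$ with $\chi$ Hurwitz. By stabilizability, a linear change of coordinates splits (1.1) into a Hurwitz part and an $n_0$-fold integrator. Projection onto the integrator maps each $S_j$ into the corresponding set built from the projected base. If $n_0\ge3$, this contradicts Theorem 3.1(b).

*Sufficiency.* Take a stabilizing linear feedback $Kx$, saturated so that its values lie in $U$. Let $\Theta$ be a small open sublevel set of a quadratic Lyapunov function for $A+bK$. Over a sampling interval that starts in $\Theta$, the transition matrix is $I+t(A+bK)+O(t^2)$. The Lyapunov function therefore decays exponentially for small $h$, and (P1) holds.

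Now multiply the sets and controls of Example 2.4 by a small positive number. By linearity, Lemma 2.3 applies with controls in $U$. It gives (P2) with four sets. ◁

## 4. Examples and Applications

**Example 4.1:** The triple integrator has a bounded global stabilizer of the form (1.3) by [2, Theorem 3.7]. By Theorem 3.3, no choice of sets, control values or $r$ brings it within [1, Theorem 3.1]. It does satisfy (P1) and (P3) for small $r$. With the values $\pm1$, the optimal number of sets needed to cover $B_R$ is

$$\frac{\ln\ln R}{\ln\big((1+\sqrt{17})/4\big)}+O(1).$$

The results can also be read for fast sampling. Take $n\ge2$, $V=\{\pm1\}$, the initial state $e_1$, and periods in $[\theta h,h]$ with a fixed $\theta\in(0,1)$. Let the target be $\{|x_i|<Kh^{n-i+1},\ 1\le i\le n\}$ with $K$ fixed and large. This is the order of accuracy in [7]. By (1.4) and Corollary 3.2 with $R=h^{-n}$, the optimal worst-case number of switchings is

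$$\frac{\ln\ln(1/h)}{\ln\lambda_n}+O(1)\qquad\text{as }h\to0.$$

◁

**Example 4.2:** The condition $h_1<h_2$ in Corollary 3.2 is essential. Let $V=\{\pm1\}$ and let every period equal $1$. We show that every state can be brought to one fixed bounded set with a number of switchings depending only on $n$.

We use Prouhet's doubling construction [11]. Let $Q_{0,L}$ be the constant $1$ on an interval of length $L$, and let $Q_{j+1,L}$ be $Q_{j,L}$ followed by its negative. Each doubling acts on polynomials as a finite difference. Wherever $Q_{j,L}$ is placed, its moments of order less than $j$ therefore vanish, and its moment of order $j$ is $c_jL^{j+1}$ with $c_j\ne0$.

Fix $x(0)$ and a large multiple $T$ of $2^n$. Since

$$x(T)=e^{AT}x(0)+\int_0^T\gamma(\tau)u(T-\tau)\,d\tau,$$

we must match, for each $j<n$, the $j$-th moment of $u(T-\cdot)$ to a prescribed number of size $O(T^j)$. In this example the constants in $O(\cdot)$ may depend on $x(0)$.

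Lay blocks consecutively from $\tau=0$, in stages $j=0,\dots,n-1$, with $L$ a multiple of $2^n$. Suppose that the earlier stages used length $O(T^{1-1/n})$. The discrepancy in moment $j$ is then $O(T^{(j+1)(1-1/n)})$.

By the Hilbert–Waring theorem [12], every nonnegative integer is a sum of a number of $(j+1)$-th powers that is bounded in terms of $j$. Hence a bounded number of blocks $\pm Q_{j,L}$, each with $L=O(T^{1-1/n})$, reduces the discrepancy below $|c_j|2^{n(j+1)}$. The lower moments do not change.

After the last stage, the unused length is a positive multiple of $2^n$. Fill it with one block $Q_{n,L}$. All switching times are integers, and both their number and $|x(T)|$ are bounded in terms of $n$ alone. ◁

**Example 4.3:** The finiteness of $V$ is also essential. Let $V=[-1,1]$ and $0\in\Theta$. Fix a control with values $\pm1$ and $M\ge n$ switchings that steers $0$ to $0$.

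Apply the implicit function theorem as in the proof of Lemma 3.7(b), and rescale by (1.4). For some $\varepsilon>0$, every state with $|G_\sigma^{-1}x|\le a\varepsilon$ is then steered to $0$ by $M+1$ arcs with values $\pm a$ and durations of order $\sigma$. If $\sigma$ is large and the end of each arc is delayed by at most $r$, the final state satisfies $|G_\sigma^{-1}x|\le Ca/\sigma$.

Start with a small fixed $a$ and perform this maneuver $n+1$ times, multiplying $a$ by $C/(\varepsilon\sigma)$ each time. This takes $B_{a\varepsilon\sigma}$ into a ball of radius $O(1/\sigma)$. By Lemma 2.3,

$$N(R)\le(n+1)(M+1)+1\qquad\text{for all }R.$$

The chain and its values depend on $R$. By Theorem 3.3, no single finite chain can replace them when $n\ge3$. ◁

## Appendix

**Proof of Lemma 3.5:** We construct a random trajectory and show that it satisfies (3.3) with positive probability.

Enumerate the pairs $(v,T)$ with $v\in V$ and $T\ge0$ rational. To a state $x$ of finite rank $j\ge1$, assign the first pair with $\phi_v([T,T+4],x)\subseteq S_{j-1}$. Since $S_{j-1}$ is open, such a pair exists and the assignment is Borel measurable.

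Starting at $x_0$, apply $v$ for a duration drawn uniformly from $[T+3,T+4]$, and repeat until an arc ends in $\Theta$. The rank drops on each arc. Thus $\nu\le\kappa(x_0)$ and no arc is stationary.

Consecutive controls differ. Indeed, suppose that $x'=\phi_v(g,x)$ has rank $j'$ with $1\le j'<j$ and is assigned the pair $(v,T')$. Then $\phi_v([g+T',g+T'+4],x)\subseteq S_{j'-1}$. This gives $x\in S_{j'}$, a contradiction.

Fix $\nu$, a set $I$ with $k=\max I\le\nu$, the controls $v_1,\dots,v_k$, and the rows of $\mathcal M$. Let $\mathbf 1$ be the indicator of the event that the trajectory has exactly $\nu$ arcs and ends with these controls. Condition on the state $y$ after the first $\nu-k$ arcs.

On that event, the final state is a polynomial $\Phi_y(g_1,\dots,g_k)$ of degree at most $n$. The restriction to the event of the conditional law of $(g_1,\dots,g_k)$ has density at most $1$, because each successive conditional density does. It is carried by the set where all $g_l\ge3$ and $\Phi_y(g)\in\Theta$.

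Fix the $g_l$ with $l\notin I$. Then $\mathcal M$ is the Jacobian of the selected rows of $\Phi_y$ with respect to $g_I=(g_l)_{l\in I}$. By Bézout's theorem, each point has at most $n^n$ preimages at which $\mathcal M\ne0$. The area formula gives

$$\int_{\Phi_y(g)\in\Theta}|\mathcal M|\,dg_I\le C_0:=n^n(1+\operatorname{diam}\Theta)^n.$$

Since $\int_3^\infty dg/(g\ln^2g)<1$, integration over the other durations and over $y$ yields

$$\mathbb E\left[\frac{\mathbf 1\,|\mathcal M|}{\prod_{l<k,\ l\notin I}g_l\ln^2g_l}\right]\le C_0.$$

For given $d$ and $k$, there are at most $2^n(2|V|)^k$ choices of rows, set $I$ and controls. By Markov's inequality, the probability that some instance of (3.3) fails is at most

$$\sum_{d\ge0}\sum_{k\ge1}2^n(2|V|)^kC_0C^{-k-d}.$$

This is less than $1$ for large $C$. ◁

**Proof of Lemma 3.6:** Translating all nodes by $t$ multiplies every $F_l$ by $e^{At}$, which has determinant $1$. We may therefore assume that $\tau_{m-1}=0$. Write $\Delta=\Delta(\tau_{m-1},\dots,\tau_{k-1})$.

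For a polynomial $p$ of degree less than $n$, put

$$F_l(p)=\sum_{i<l}(v_{i+1}-v_i)p(\tau_i).$$

This is a linear function of the vector $F_l$, and $F_l(1)=v_l$. Define

$$q(\tau)=\prod_{l=m}^{k-1}\Big(1-\frac\tau{\tau_l}\Big),\qquad\rho=\sum_{l=1}^mg_l|F_l(q)|.$$

We have $q\ge1$ on $(-\infty,0]$. For $1\le s\le m$ and $\psi=p/q$, summation by parts gives

$$F_s(p)=F_s(q)\psi(\tau_{s-1})-\sum_{l=1}^{s-1}F_l(q)\big(\psi(\tau_l)-\psi(\tau_{l-1})\big).$$

Taking $p=1$ and $s=m$ shows that $\rho>0$, because $v_m\ne0$. In general,

$$|F_s(p)|\le\frac\rho{g_s}|\psi(\tau_{s-1})|+\rho\sup_{\tau\le\tau_{s-1}}|\psi'(\tau)|. \tag{A1}$$

*Step 1: reduction to a linear relation.* Choose $s\le m$ with $g_s|F_s(q)|\ge\rho/k$. The determinant of $\gamma(\tau),\gamma(\tau_m),\dots,\gamma(\tau_{k-1})$ is $\Delta\,q(\tau)$ times a nonzero constant depending only on $n$. Hence

$$W=\det(F_s,F_{m+1}-F_m,\dots,F_k-F_{k-1})$$

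satisfies $g_s|W|\ge c\rho\Delta/k$.

Consider the linear system in the $n+1$ unknowns $\beta,\alpha_m,\dots,\alpha_k$:

$$\sum_{l=m}^k\alpha_lF_l=\beta F_s,\qquad\sum_{l=m}^k\alpha_l=1. \tag{A2}$$

Its determinant is $\pm W\ne0$. Apply Cramer's rule. Deleting the first entry of the list $F_s,F_m,\dots,F_k$ leaves a determinant of modulus $|\beta W|$. Deleting a later entry $F_l$ leaves one of modulus $|\alpha_lW|$. After multiplying each column by its duration, we see that (3.4) follows from

$$\max\Big\{\frac{\rho|\beta|}{g_s},\ \max_{m\le l\le k}\frac{\rho|\alpha_l|}{g_l}\Big\}\ge c. \tag{A3}$$

This includes the case $s=m$, since a nonzero determinant has distinct columns.

*Step 2: a test polynomial.* Let $K\ge1$ be a constant to be fixed below. Let $j$ be the least index in $\{m,\dots,k-1\}$ with $\tau_j>K(\rho+\tau_{j-1})$, or let $j=k$ if there is none. Then

$$g_l\le(K+1)^n\rho,\qquad m\le l<j. \tag{A4}$$

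Put $p(\tau)=\prod_{l=j}^{k-1}(1-\tau/\tau_l)$, so that $F_l(p)=F_j(p)$ for $l\ge j$.

For $\tau\le\tau_{s-1}$, the function $\psi=p/q$ satisfies $0<\psi\le1$ and

$$|\psi'|\le\sum_{l=m}^{j-1}\frac1{\tau_l-\tau}\le\frac{n-1}{g_s}.$$

By (A1),

$$|F_s(p)|\le n\rho/g_s. \tag{A5}$$

We also claim that, with $C$ independent of $K$,

$$|F_l(p)-v_l|\le C/K,\qquad m\le l\le j. \tag{A6}$$

If $j=k$, then $p=1$ and there is nothing to prove. Otherwise let $\psi=(p-1)/q$. For $\tau<0$ we have $1\le p\le q$, and so

$$0\le\psi\le1-\frac1p\le\frac{n|\tau|}{\tau_j},\qquad\frac{|p'|}q\le\frac n{\tau_j},\qquad\frac{|q'|}q\le\frac n{|\tau|}.$$

Thus $|\psi'|\le2n^2/\tau_j$. Since $\psi(0)=0$, (A1) with index $m$ gives

$$|F_m(p)-v_m|\le2n^2\rho/\tau_j\le2n^2/K.$$

For $m\le i<j$ we have $|p(\tau_i)-1|\le n\tau_{j-1}/\tau_j\le n/K$. Adding the corresponding terms proves (A6).

*Step 3: conclusion.* Fix $K$ so that $C/K\le\frac12\min_{v\in V}|v|$ in (A6). Evaluating (A2) on $p$ gives

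$$F_j(p)=\beta F_s(p)+\sum_{l=m}^{j-1}\alpha_l\big(F_j(p)-F_l(p)\big).$$

The left side has modulus at least $\frac12\min_{v\in V}|v|$. By (A4)–(A6), the right side is at most a constant times the maximum in (A3). This proves (A3). ◁

**Proof of Lemma 3.7:** Put $\sigma_i=\eta\exp(\lambda_n^i)$, where $\eta\ge1$ will be fixed below. Throughout, $m=k-n+1$. The ratios $\sigma_{i+1}/\sigma_i$ do not depend on $\eta$ and tend to infinity. By (3.1),

$$\sigma_m\prod_{i=m}^{k-1}\sigma_i=\eta\,\sigma_k^{n-1}. \tag{A7}$$

A *$k$-plan* is a list of times $t_k<t_{k-1}<\dots<t_m$ with

$$|t_m-t_i-\sigma_i|\le\frac{i-m}{2n}\sigma_i,\qquad m<i\le k.$$

Its polynomial $P$ is defined by

$$n!\,P(t)=u_m(t-t_m)^n+\sum_{i=m+1}^k(u_i-u_{i-1})(t-t_i)^n. \tag{A8}$$

The *state of the plan* at time $t$ is $(P(t),P'(t),\dots,P^{(n-1)}(t))$. It solves (1.2) with $u=u_k$. Exact switchings at $t_k,\dots,t_{m+1}$ would bring it to the origin at time $t_m$.

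Let $Y_k$ consist of the states of all $k$-plans at times $t\in[t_k-3\sigma_{k+1},t_k]$. This set is bounded, since the state depends only on the differences $t-t_i$.

**(a)** We deform the plan, keeping $P$ fixed, so that its first switching is delayed and a new last arc appears.

Add a node $t_{m-1}$, initially equal to $t_m$. Put $w_{m-1}=u_{m-1}$, and $w_i=u_i-u_{i-1}$ for $m\le i\le k$. Then $n!\,P(t)=\sum_{i=m-1}^kw_i(t-t_i)^n$. Move the $n+1$ nodes according to

$$w_i\dot t_i=w_{m-1}\frac{\Pi_{m-1}}{\Pi_i},\qquad\Pi_i=\prod_{l\ne i}(t_i-t_l), \tag{A9}$$

where the dot refers to an auxiliary parameter. With $y=t_{m-1}-t_m$, we have

$$\dot t_{m-1}=1,\qquad\dot t_m=\omega\prod_{l>m}\Big(1+\frac y{t_m-t_l}\Big),\qquad\omega=\frac{u_{m-1}}{u_{m-1}-u_m}\in(0,1).$$

Thus (A9) extends smoothly to $y=0$. It preserves $P$, because $\sum_i(t-t_i)^{n-1}/\Pi_i$ is an $n$-th divided difference of a polynomial of degree $n-1$ and so vanishes.

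Consider the region

$$0\le y\le2\sigma_m,\qquad\sigma_i/4\le t_m-t_i\le2\sigma_i\quad(m<i\le k).$$

In this region, for large $k$,

$$\Pi_{m-1}\asymp y\,\sigma_{m+1}\cdots\sigma_k,\qquad|\Pi_i|\asymp\sigma_i^{i-m+1}\sigma_{i+1}\cdots\sigma_k\quad(i>m).$$

Both $\Pi_k$ and $w_{m-1}/w_k$ have sign $(-1)^n$. Using (A7), we obtain

$$\dot y=1-\omega+o(1),\qquad|\dot t_i|\le C,\qquad\dot t_k\ge c\,\eta\,y/\sigma_m^2. \tag{A10}$$

Here $o(1)$ refers to $k\to\infty$, and all three estimates are uniform in $\eta$.

While $y$ grows from $0$ to $2\sigma_m$, each node therefore moves by $O(\sigma_m)=o(\sigma_{m+1})$. For large $k$, the solution stays in the region until $y=2\sigma_m$. Moreover, $(t_{k-1},\dots,t_{m-1})$ is a $(k-1)$-plan whenever

$$\sigma_m\le y\le\Big(1+\frac1{2n}\Big)\sigma_m.$$

By (A10), as $y$ crosses this range, $t_k$ sweeps an interval of length at least $c\eta$. Fix $\eta$ so that this length is at least $1$. The interval lies to the right of the original $t_k$ and within $C\sigma_m$ of it.

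Each time in this interval equals $t_k$ for one of the deformed lists. At that time the term $w_k(t-t_k)^n$ vanishes together with its first $n-1$ derivatives. The state of the original plan thus equals the state of the corresponding $(k-1)$-plan. Since $0<t_{k-1}-t_k\le2\sigma_k$, this state belongs to $Y_{k-1}$. This proves (a).

**(b)** Fix the parity of $k$. Consider the plan $\bar t_m=0$, $\bar t_i=-\sigma_i$ for $i>m$. Let $\bar P$ be its polynomial and $z_k$ its state at time $-2\sigma_k$. As $k\to\infty$,

$$n!\,\sigma_k^{-n}\bar P(\sigma_kt)\longrightarrow u_{k-1}t^n+(u_k-u_{k-1})(t+1)^n.$$

Hence $G_{\sigma_k}^{-1}z_k$ converges to a point $z$.

Every state of (1.2), or of its time reversal, can be steered to the origin by a control with values $v^\pm$ and finitely many switchings [4]. Any two states can therefore be joined by such a control. By prescribing initial and final arcs, we obtain one that steers $0$ to $z$ on an interval $[-H,-2]$, has $M_k\ge n$ switchings, and ends with the value $u_k$. This control depends only on the parity of $k$.

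The derivatives of its end state with respect to the switching times are nonzero multiples of $\gamma$ at distinct points, so they span $\mathbb R^n$. By the implicit function theorem, small changes of the switching times join any state near $0$ to any state near $z$.

Rescale by (1.4). For some $\varepsilon>0$ and all large $k$, every $x\in B_{\varepsilon\sigma_k}$ is steered to $z_k$ on $[-H\sigma_k,-2\sigma_k]$ with the same sequence of values. The switching times $s_1<\dots<s_{M_k}$ depend on $x$. They are more than $1$ apart from each other and from the ends of the interval.

Now delay each $s_a$ by an arbitrary $\delta_a\in[0,1]$. If $J_a$ is the jump of the control at $s_a$, then after the last switching

$$x_1(t)=\bar P(t)+\frac1{n!}\sum_aJ_a\big[(t-s_a-\delta_a)^n-(t-s_a)^n\big]. \tag{A11}$$

We claim that this is the polynomial of a $k$-plan. Let $w_m,\dots,w_k$ now denote the coefficients in (A8), and let $\Lambda_i$ be the Lagrange basis for the nodes $t_m,\dots,t_k$. Starting from $\bar t$, solve

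$$w_i\frac{dt_i}{d\theta}=\sum_aJ_a\delta_a\Lambda_i(s_a+\theta\delta_a),\qquad0\le\theta\le1.$$

Lagrange interpolation gives

$$\sum_iw_i\frac{dt_i}{d\theta}(t-t_i)^{n-1}=\sum_aJ_a\delta_a(t-s_a-\theta\delta_a)^{n-1}.$$

Along the solution, the polynomial defined by (A8) therefore equals (A11) with $\theta\delta_a$ in place of $\delta_a$.

As long as all $|t_i-\bar t_i|\le\sigma_{m+1}/(4n)$, identity (A7) at level $k+1$ gives

$$\Big|\frac{dt_i}{d\theta}\Big|\le\frac{C\sigma_k^{n-1}}{\sigma_{m+1}\cdots\sigma_k}=\frac C\eta\,\sigma_{m+1}\Big(\frac{\sigma_k}{\sigma_{k+1}}\Big)^{n-1}=o(\sigma_{m+1}).$$

For large $k$, the solution thus stays in this box up to $\theta=1$, and every point of the box is a $k$-plan. This proves the claim.

The last delayed switching occurs in $[-H\sigma_k,-2\sigma_k]$, which is contained in $[t_k-3\sigma_{k+1},t_k]$ for large $k$. The state at that moment lies in $Y_k$.

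Finally, put $Z_{k,M_k}=B_{\varepsilon\sigma_k}$. Let $Z_{k,M_k-a}$ be the set of states at the $a$-th delayed switching, over all $x$ and all delays. These sets are bounded. Each delay ranges over all of $[0,1]$, whatever the earlier delays were, so the sets satisfy the relations in (b). ◁
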